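# Optimal Regret for the Online Regularization Cascade

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularization cascade learns a classifier as a sum of corrections, each with its own regularizer. Zweig and Weinshall (2013) bounded the regret at each level of an online cascade by $O(T^{3/4})$, assuming strongly convex regularizers and a lower bound of order $-\sqrt T$ on the regret. We present a first-order cascade with regret $O(\sqrt T\log T)$ at all levels simultaneously, and $O(\sqrt T)$ at the last level. The bound is dimension-free and requires neither strong convexity nor smoothness, so it covers the sparse group lasso. A lower bound on the regret is assumed only at the final round, for the algorithm's internal learners at earlier levels. We prove that the rate is optimal, including the logarithm. We also show that both the original algorithm and the placement of its assumption must change to reach this rate.

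## 1. Introduction

When many classifiers are trained together, some features are useful to all of them and others to only a few. The cascade of Zweig & Weinshall (2013) handles this with a sequence of regularized problems, each adding a correction to the previous solution under a weaker incentive to share. Its online version runs regularized dual averaging (Xiao, 2010) at every level.

In this paper we ask how closely an online cascade can follow the batch cascade. The difficulty is that the two build on different earlier solutions. Theorem 1 of Zweig & Weinshall (2013) controls the distance between these solutions by strong convexity, which gives regret of order $T^{3/4}/\sqrt\sigma$. Here $\sigma$ is the convexity parameter of the regularizer. For the sparse group lasso used in the cascade $\sigma=0$, and the bound is infinite. The theorem also assumes a lower bound on the regret, which its proof applies at every round. We know of no later improvement.

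The closest later work concerns online learning with long-term constraints. Competing with a comparator that is feasible only over the whole horizon is impossible in general (Mannor et al., 2009). One remedy is to require feasibility on time windows (Liakopoulos et al., 2019; Blum & Shao, 2020). With a tolerance of $\sqrt T$ per window, the bound of Blum and Shao is again $T^{3/4}$. Square-root rates are known when the comparator is feasible in every round (Sinha & Vaze, 2024), or when consumption is nonnegative and its total is small (Sarkar et al., 2025). These results do not apply directly here, since regret has increments of both signs and we assume a bound only on its final value. Lower bounds on regret are studied in their own right by Guzmán et al. (2021).

Our approach avoids estimating the earlier solutions. We split the objective of a gradient learner into a nonnegative convex part and an affine part whose slopes telescope. The assumption makes the first part small at the batch solution. A scalar multiplier compensates for the second part. The compensated learner admits the same splitting, so the construction can be repeated down the cascade.

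Our main contribution is the resulting algorithm and its regret bound (Section 3), in the setting recalled in Section 2. In Section 4 we prove a matching lower bound, and determine what can be achieved when the assumption stays on the original iterates. All proofs are in the appendix.

## 2. Hierarchical regularization cascade

**Notations.** There are $L\ge2$ levels and $T$ rounds. Norms without a subscript are Euclidean (Frobenius), $\Pi$ is Euclidean projection, $\nabla$ denotes a subgradient, and $x_+=\max(x,0)$. Each correction lies in a compact convex set $\mathcal W\ni0$ on which $\|W\|\le D$. The losses $f_t$ are convex and $G$-Lipschitz. The regularizers $\psi^l$ are finite, convex and nonnegative, with $\psi^l(0)=0$. The main example is the hinge loss with
$$\psi^l(W)=\phi^l\big((1-\lambda^l)\|W\|_{1,2}+\lambda^l\|W\|_1\big).\tag{1}$$

### 2.1. Batch cascade

A cascade is a tuple $\hat W=(\hat W^1,\dots,\hat W^L)\in\mathcal W^L$. Its cost at level $l$ in round $t$ is
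$$c^l_t(\hat W)=f_t(\hat W^1+\dots+\hat W^l)+\psi^l(\hat W^l).$$
The batch cascade $\hat W_*$ is built greedily: $\hat W^l_*$ minimizes $\sum_{t\le T}c^l_t$ given the earlier corrections, with ties broken arbitrarily. An online learner chooses $\hat W_t$ before seeing $f_t$. Following equation (6) of Zweig & Weinshall (2013), its regret at level $l$ is
$$R^l_T=\sum_{t=1}^T\big(c^l_t(\hat W_t)-c^l_t(\hat W_*)\big).\tag{2}$$
We write $R^l_t$ for the sum of the first $t$ terms.

### 2.2. Normalization

Comparing $\hat W^l_*$ with $0$ shows that $\psi^l(\hat W^l_*)\le GD$. This is the only property of the comparator used in Theorem 1. We let
$$\mathcal K=\Big\{z=\tfrac{1}{\sqrt{8L}\,D}(\hat W^k,\tau^k)_{k\le L}\;:\;\hat W^k\in\mathcal W,\ \ \psi^k(\hat W^k)\le G\tau^k\le GD\Big\},$$
$$g^l_t(z)=\frac{f_t(\hat W^1+\dots+\hat W^l)+G\tau^l}{U},\qquad U=4L^2GD.$$
The set $\mathcal K$ is compact and convex, contains $0$, and has diameter at most $1$. Each $g^l_t$ is convex and $1/L$-Lipschitz.

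Playing $z$ means playing its cascade. Let $u\in\mathcal K$ represent $\hat W_*$, with $G\tau^k=\psi^k(\hat W^k_*)$. Since $c^l_t\le Ug^l_t$ on $\mathcal K$, with equality at $u$, the regret (2) is at most $U$ times the regret for $g^l$ against $u$.

Finally, fix $\theta\in(0,1]$, with default value $1$, and put
$$p^k_t=\sum_{j\le k}\theta^{j-1}g^j_t,\qquad p^0_t=0.$$

## 3. Online algorithm

Our building block is projected gradient descent (Zinkevich, 2003) with a correction term. As in primal–dual methods (Mahdavi et al., 2012), multipliers are learnt by gradient ascent. Here they multiply vectors $Z^j_t$ exported by other copies of the routine, and only the change in the product enters the step. We set $\eta=1/\sqrt T$ and $\mu=1/(3L^3\sqrt T)$.

---
**Algorithm 1** Compensated descent

**Input:** a starting round $s$; convex $1$-Lipschitz objectives $p_t$; vectors $Z^j_t$ with weights $\omega_j\ge0$, $\sum_j\omega_j\le1$.

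**Initialization:** $z_s=0$, $\nu^j_s=0$, $Y_{s-1}=Z_{s-1}=0$.

For $t=s,s+1,\dots$

1. $Y_t=\sum_j\omega_j\nu^j_tZ^j_t$ and $d_t=\nabla p_t(z_t)+Y_t-Y_{t-1}$.
2. $z_{t+1}=\Pi_{\mathcal K}(z_t-\eta d_t)$.
3. $a^j_t=\langle Z^j_t,z_t-z_{t+1}\rangle$ and $\nu^j_{t+1}=\Pi_{[0,1]}(\nu^j_t+\mu a^j_t)$.
4. Export $Z_t=Y_t+z_{t+1}/\eta$ and the function
$$e_t(z)=p_t(z)-p_t(z_t)+\langle Y_t-Y_{t-1},z-z_t\rangle+\frac{\|z_t-z\|^2-\|z_{t+1}-z\|^2}{2\eta}+\frac\eta2\|d_t\|^2.$$
---

We keep $L-1$ copies of Algorithm 1, called *guides*, running from round $1$. Guide $k$ has objective $p^k_t$ and exports $Z^k_t$ and $e^k_t$. Guide $1$ receives no vectors, so it is plain projected gradient descent on the first level. Guide $k>1$ receives only $Z^{k-1}_t$, with weight $1$.

Predictions come from one more copy, which is occasionally restarted. *Run* $(m,i)$, said to have depth $m$, is the copy with objective
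$$2^{-i}g^m_t+\frac1{2L}\sum_{j<m}p^j_t$$
which receives $Z^j_t$ with weight $1/L$ for each $j<m$. Given a tolerance $S\ge0$, let
$$B=LS+24L^6GD\sqrt T,\qquad b=B/U,$$
and let $J$ be the least nonnegative integer with $2^Jb\ge T$.

---
**Algorithm 2** Compensated online cascade

**Input:** $T,L,G,D,S,\theta$.

**Initialization:** start the guides and run $(L,0)$. Every run starts with counters $X^j=0$.

For $t=1,\dots,T$, with $(m,i)$ the current run:

1. Play the iterate $z_t$ of the run and observe $f_t$.
2. Advance guides $1,\dots,L-1$ in order, and then the run.
3. For each $j<m$, add $e^j_t(z_t)-a^j_t$ to $X^j$, where $a^j_t$ is computed by the run.
4. If $\sum_{j<m}|X^j|>6Lb$, stop the run. Start run $(m,i+1)$ if $i<J$, and run $(m-1,0)$ otherwise.
---

A run of depth $1$ never stops. Each round takes $L$ projections onto $\mathcal K$ and $O(L^2)$ evaluations of the loss and its subgradient. No past examples are stored.

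### 3.1. Regret analysis

Let $R^j_T(k)$ be the regret (2) of guide $k$ at level $j$. Our assumption on guide $k$ is
$$R^k_T(k)\ge-S\qquad\text{or}\qquad\sum_{j\le k}\theta^{j-1}R^j_T(k)\ge-S.\tag{3}$$
With $S=C\sqrt T$, the first alternative is the assumption of Zweig and Weinshall, placed on our level-$k$ learner. The second also allows a guide to beat the batch cascade at level $k$ if it pays for this at earlier levels. Our main result is the following.

**Theorem 1.** *Let $l\le L$, and suppose that (3) holds for every $k<l$. Then the predictions of Algorithm 2 satisfy*
$$R^l_T\le B\Big(1+9L(L-l)\,\theta^{1-l}(J+1)\Big).\tag{4}$$
*In particular, for $S=C\sqrt T$ and fixed $C,L,G,D,\theta$, the bound is $O(\sqrt T\log T)$ for $l<L$ and $O(\sqrt T)$ for $l=L$.*

*Proof.* See Appendix A. □

The algorithm does not depend on $l$. Its first level is guaranteed on every stream, and a failure of (3) for guide $k$ leaves the bounds for levels $1,\dots,k$ intact. On random streams the assumption can be verified as follows.

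**Corollary 1.** *Let the losses be i.i.d. and integrable, and let $S=U\sqrt{2T\ln(L/\delta)}$. Each of the following holds with probability at least $1-\delta$.*

*(a) Bound (4) holds for $l=1$ and $l=2$.*

*(b) Bound (4) holds at all levels against a given fixed cascade that minimizes $\mathbb E\sum_{j\le k}\theta^{j-1}c^j_t$ for every $k\le L$.*

*If $\mathcal W$ is a polytope and the expected costs are piecewise linear, then every lexicographic minimizer of $(\mathbb Ec^1_t,\dots,\mathbb Ec^L_t)$ qualifies in (b) for all sufficiently small $\theta$.*

*Proof.* See Appendix A.4. □

## 4. Lower bounds and comparisons

**Comparison method.** We write DA for the dual averaging cascade of Zweig & Weinshall (2013), run on $\mathcal W$ from the origin with a fixed parameter $\gamma$. After round $t$, its level $l$ minimizes $\langle\bar U^l_t,W\rangle+\psi^l(W)+\gamma\|W\|^2/(2\sqrt t)$, where $\bar U^l_t$ is the average loss subgradient at that level. By Corollary 2(a) of Xiao (2010), its first level satisfies
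$$R^1_t\le A_0\sqrt t\quad\text{for all }t,\qquad A_0=\gamma D^2+G^2/\gamma.\tag{5}$$

### 4.1. Optimality of the rate

Take one feature and one task, $\mathcal W=[-1,1]$, any $\sigma\in[0,1/4]$, and
$$\psi^1(w)=|w|+\tfrac\sigma2w^2,\qquad\psi^2(w)=\tfrac12|w|+\tfrac\sigma2w^2.$$
For $\sigma=0$ these are instances of (1). The losses below are $2$-Lipschitz nonnegative combinations of hinge losses.

**Theorem 2.** *(a) Let $1\le S\le T/32$. For every algorithm, possibly randomized, there is a stream on which every sequence of predictions has $R^1_t\ge-S$ for all $t$, and*
$$\max\{\mathbb ER^1_T,\mathbb ER^2_T\}\ge\frac S{180}\Big\lfloor\log_4\frac T{8S}\Big\rfloor.$$

*(b) There are streams on which every sequence of predictions has $R^1_t\ge-\sqrt t$ for all $t$, while DA has $R^2_T=\Omega(T)$ if $\sigma=0$, and $R^2_T=\Omega(T^{3/4})$ if $\sigma>0$.*

*Proof.* See Appendix B. □

On these streams (3) holds for guide $1$, with $S=\sqrt T$ in part (b). For fixed $L$ and $\theta$, part (a) therefore matches the worst-level bound of Theorem 1 up to a constant whenever $\sqrt T\le S\le T/32$. Part (b) separates the two algorithms on the same streams.

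### 4.2. Keeping the assumption on the original iterates

Call a stream *$C$-admissible* if DA has $R^k_t\ge-C\sqrt t$ for all $k\le L$ and $t\le T$.

**Theorem 3.** *In the setting of Section 2, without strong convexity:*

*(a) For $L=2$ and given $C$, there is an algorithm with $R^1_T=O(T^{2/3}\log T)$ and $R^2_T=O(T^{2/3})$ on all $C$-admissible streams, uniformly in the dimension.*

*(b) For $L=2$, there are a domain of dimension $O(T^{1/3})$ and regularizers for which every algorithm has $\max_l\mathbb ER^l_T=\Omega(T^{2/3})$ on some $1$-admissible stream.*

*(c) For $L=3$, there are a domain of dimension two and regularizers for which every algorithm has $\max_l\mathbb ER^l_T=\Omega(T)$ on some $1$-admissible stream.*

*In (b) and (c), $G$ and $D$ are absolute constants.*

*Proof.* See Appendix C. □

### 4.3. Discussion

Theorem 1 concerns a new algorithm, and (3) is a different event from admissibility. Theorem 2(b) shows that the first change is necessary, and Theorem 3(b,c) shows that the second is. Under the original assumption itself, Theorem 3(a) still lowers the worst-level exponent for two levels from $3/4$ to $2/3$ and removes strong convexity.

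Algorithm 2 has two costs relative to DA. It needs $T$ and $S$ in advance, and its bound has a larger polynomial dependence on $L$, which we have not optimized.

## 5. Summary

We described an online cascade in which each level compensates for the movement of the previous one. Under a lower bound on the final regret of its guides, it follows the batch cascade at all levels with regret $O(\sqrt T\log T)$, for general convex regularizers. The rate is optimal already for one feature and two levels, with or without strong convexity.

# Appendix

## A. Proof of Theorem 1

Consider any copy of Algorithm 1 used by Algorithm 2, and let $I=\{s,\dots,r\}$ be the rounds in which it is active. For functions $q_t$, write
$$R_I[q]=\sum_{t\in I}\big(q_t(z_t)-q_t(u)\big),$$
where $z_t$ are the iterates of this copy. For each guide $j$ whose vectors it receives, put
$$A^j=\sum_{t\in I}a^j_t,\qquad X^j=\sum_{t\in I}e^j_t(z_t)-A^j.$$
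For a run, $X^j$ is the final value of its counter.

### A.1. A single copy

**Lemma 1.** *Guide $k$ satisfies $\|Z^k_t\|\le k\sqrt T$ and $\|Z^k_t-Z^k_{t-1}\|\le3k$. Every copy satisfies $\|Y_t\|\le L\sqrt T$, $\|d_t\|\le3L$, $|a^j_t|\le3L^2$, and $0\le e_t\le8L^2$ on $\mathcal K$. Moreover,*
$$e_t(z)-p_t(z)-\langle Z_t-Z_{t-1},z\rangle\quad\text{does not depend on }z.\tag{6}$$

*Proof.* We use induction on $k\le L$, for copies that receive vectors only from guides $j<k$. For such a copy $\|Y_t\|\le(k-1)\sqrt T$, and hence $\|Z_t\|\le k\sqrt T$.

We show by induction on $t$ that $\|Y_t-Y_{t-1}\|\le3k-2$. This bound implies $\|d_t\|\le3k-1$, and so $|a^j_t|\le L\sqrt T\cdot3L\eta=3L^2$. At $t=s$ the difference is zero. For $t>s$,
$$Y_t-Y_{t-1}=\sum_j\omega_j\Big[\nu^j_t(Z^j_t-Z^j_{t-1})+(\nu^j_t-\nu^j_{t-1})Z^j_{t-1}\Big],$$
whose norm is at most $3(k-1)+\mu\cdot3L^2\cdot L\sqrt T=3k-2$.

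Next,
$$Z_t-Z_{t-1}=\frac{z_{t+1}-(z_t-\eta d_t)}{\eta}-\nabla p_t(z_t).$$
Since $z_t\in\mathcal K$, the distance from $z_t-\eta d_t$ to its projection is at most $\eta\|d_t\|$. Thus $\|Z_t-Z_{t-1}\|\le3k$.

For $z\in\mathcal K$, the projection inequality gives
$$\|z_{t+1}-z\|^2\le\|z_t-z\|^2+2\eta\langle d_t,z-z_t\rangle+\eta^2\|d_t\|^2.$$
Together with the convexity of $p_t$, this gives $e_t(z)\ge0$. In the other direction,
$$e_t(z)\le1+\|Y_t-Y_{t-1}\|+\|d_t\|+\tfrac12\|d_t\|^2\le6L+\tfrac92L^2\le8L^2.$$
Expanding the squared norms in $e_t$ gives (6). □

In particular,
$$X^j\ge-(A^j)_+,\qquad\text{and hence}\qquad X^j+2(A^j)_+\ge|X^j|.\tag{7}$$

**Lemma 2.** *Every copy satisfies*
$$\Big|R_I[p^j]-X^j+\sum_{t\in I}e^j_t(u)\Big|\le2L\sqrt T,\tag{8}$$
$$\sum_{t\in I}e_t(u)+R_I[p]+\sum_j\omega_j(A^j)_+\le5L^3\sqrt T.\tag{9}$$

*Proof.* By (6), applied to guide $j$,
$$R_I[p^j]=\sum_{t\in I}\big(e^j_t(z_t)-e^j_t(u)\big)-\sum_{t\in I}\langle Z^j_t-Z^j_{t-1},z_t-u\rangle.$$
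Summation by parts turns the last sum into
$$A^j+\langle Z^j_r,z_{r+1}-u\rangle-\langle Z^j_{s-1},z_s-u\rangle.$$
Each boundary term is at most $L\sqrt T$ in absolute value, which proves (8).

For (9), summing the definition of $e_t(u)$ gives
$$\sum_{t\in I}e_t(u)+R_I[p]+\sum_{t\in I}\langle Y_t-Y_{t-1},z_t-u\rangle\le\big(\tfrac12+\tfrac92L^2\big)\sqrt T.$$
By summation by parts, the last sum on the left equals
$$\sum_j\omega_j\sum_{t\in I}\nu^j_ta^j_t+\langle Y_r,z_{r+1}-u\rangle,$$
and its boundary term is at least $-L\sqrt T$. The projection inequality for the multipliers gives, for every $\nu\in[0,1]$,
$$\sum_{t\in I}(\nu-\nu^j_t)a^j_t\le\frac1{2\mu}+\frac\mu2\,9L^4T=\tfrac32(L^3+L)\sqrt T.$$
Choose $\nu$ with $\nu A^j=(A^j)_+$. Then (9) follows, since $\frac12+\frac92L^2+L+\frac32(L^3+L)\le5L^3$ for $L\ge2$. □

### A.2. The guides

Let $E_k=\sum_{t\le T}e^k_t(u)$ and $h=b/L=S/U+6L^3\sqrt T$.

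**Lemma 3.** *If (3) holds for all $k<l$, then $E_k\le kh$ for all $k<l$.*

*Proof.* Apply Lemma 2 to guide $k$, with $I=\{1,\dots,T\}$. By (3) and Section 2.2, either $R_I[p^k]\ge-S/U$ or $R_I[g^k]\ge-S/U$.

In the first case, which includes $k=1$, (9) gives $E_k\le h$. In the second case, with $k>1$, (7) and (8) give
$$R_I[p^{k-1}]+(A^{k-1})_+\ge-E_{k-1}-2L\sqrt T.$$
Since $p^k=p^{k-1}+\theta^{k-1}g^k$, (9) now yields
$$E_k\le5L^3\sqrt T+S/U+E_{k-1}+2L\sqrt T\le E_{k-1}+h.\qquad\square$$

Because $e^j_t(u)\ge0$, the bound on $E_j$ also bounds the sum over any interval. This is why an assumption at the final round suffices. By (8), every run of depth $m$ satisfies
$$R_I[p^j]\le X^j+b\quad(j<m),\qquad R_I[p^j]\ge X^j-b\quad(j<\min\{m,l\}).\tag{10}$$

### A.3. The predictions

Halving the weight at each restart plays the role of the exponential potential of Sinha & Vaze (2024) and Sarkar et al. (2025).

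**Runs of depth $l$.** Apply (9) to run $(l,i)$ and drop the nonnegative first sum. Using (10) and then (7),
$$2^{-i}R_I[g^l]+\frac1{2L}\sum_{j<l}|X^j|\le5L^3\sqrt T+\frac b2\le b.\tag{11}$$
Thus $R_I[g^l]\le2^ib$ always, and $R_I[g^l]<-2^{i+1}b$ if the run is stopped. Since $R_I[g^l]\ge-T$, run $(l,J)$ is never stopped. The depth therefore never falls below $l$.

If run $(l,0)$ is the only run of depth $l$, it contributes at most $b$. If the last one has index $i\ge1$, it contributes at most $2^ib$, its predecessor contributes less than $-2^ib$, and all earlier ones contribute negative amounts. So the runs of depth $l$ contribute at most $b$ in total.

**Runs of depth $m>l$.** Before the last round of such a run, $\sum_{j<m}|X^j|\le6Lb$. By Lemma 1, one round changes each counter by at most $11L^2\le2b$. Hence $\sum_{j<m}|X^j|\le8Lb$ at the end. With $X^0=0$, (10) gives
$$\theta^{l-1}R_I[g^l]=R_I[p^l]-R_I[p^{l-1}]\le|X^l|+|X^{l-1}|+2b\le9Lb.$$
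There are at most $(L-l)(J+1)$ such runs. Adding all contributions and multiplying by $U$ proves (4). □

### A.4. Proof of Corollary 1

We use Azuma's inequality. If $|\zeta_t|\le U$ and each $\zeta_t$ has nonnegative mean given the past, then
$$\Pr\Big(\sum_{t\le T}\zeta_t<-S\Big)\le e^{-S^2/(2TU^2)}=\delta/L.$$
For two cascades whose regularizer values are at most $GD$, the level-$j$ costs differ by at most $(2j+1)GD$, and $\sum_{j\le L}(2j+1)GD\le U$.

For (a), let $\zeta_t$ be the first-level cost of guide $1$ minus that of a minimizer of $\mathbb Ec^1_t$. Since the batch solution minimizes the realized total, $R^1_T(1)\ge\sum_t\zeta_t$. So (3) holds for $k=1$ with the required probability.

For (b), the $k$-th correction of the comparator minimizes $\mathbb Ec^k_t$ given the earlier ones, so its regularizer value is at most $GD$. Apply Azuma's inequality to the increments of the second sum in (3), and take a union bound over $k<L$.

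For the last claim, subdivide $\mathcal W^L$ into finitely many polytopes on which all expected costs are affine. Every weighted sum is minimized at a vertex. A lexicographic minimizer is no worse than a given vertex for all small $\theta$, and there are finitely many vertices. □

## B. Proof of Theorem 2

Consider streams that begin with $n\le T/2$ *opening* rounds, with losses $(1-\delta_t)(1-w)_+$ where $0\le\delta_t\le1/16$. The remaining *closing* rounds have loss $\frac34(1-w)_++(r-w)_+$, where $0<r\le1/4$. Let $w_t$ be the first-level prediction.

**First level.** At $r$, the cost of an opening round has derivative in $[0,1/8]$. The cost of a closing round has left derivative at most $-1/4$ and right derivative at least $1/4$. Thus $\hat W^1_*=r$. The regret of a closing round is at least $|w_t-r|/4$. That of an opening round is at least $-\delta_tr-\sigma r^2/2\ge-3r/32$. In particular, every sequence of predictions has
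$$R^1_t\ge-\sum_{s\le\min(t,n)}\big(\delta_sr+\sigma r^2/2\big).\tag{12}$$

**Second level.** Let $\beta=\frac12+\sigma(1-r)\in[\frac12,\frac34]$ be the derivative of $\psi^2$ at $1-r$. Every loss satisfies $f_t(x)\ge\beta(1-x)$. Hence
$$f_t(w+v)+\psi^2(v)\ge\psi^2(1-r)+\beta(r-w),$$
with equality at $(w,v)=(r,1-r)$. So the regret of each round is at least $\beta(r-w_t)$.

Add three times the first-level regret to the second-level regret. Closing rounds contribute nonnegative amounts, and each opening round contributes at least $r/2-|w_t|-9r/32$. Therefore
$$R^2_T+3R^1_T\ge\frac{nr}5-\sum_{t\le n}|w_t|.\tag{13}$$

**(a)** We use geometrically growing phases, a device from one-way trading and budgeted learning (El-Yaniv et al., 2001; Immorlica et al., 2022; Sarkar et al., 2025). Let $m=\lceil2S\rceil\le3S$ and $N=\lfloor\log_4(T/(8S))\rfloor$. Phase $i\ge1$ consists of $4^im$ opening rounds with $\delta_t=2^{-i}/16$.

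For $1\le j\le N$, stream $j$ consists of phases $1,\dots,j$, followed by closing rounds with $r=2^{-j}S/m\le1/4$. Here $n\le\frac43 4^jm\le T/2$, and the sum in (12) is at most $S/8+S/12$.

Stream $0$ consists of all $N$ phases, with the last prolonged to round $T$. On it $\hat W^1_*=0$, and the first-level regret of each round is at least $\delta_t|w_t|\ge0$. So all these streams have the required property.

Let $y_i$ be the expected sum of $|w_t|$ over the $4^im$ rounds of phase $i$. It is the same on all streams containing that phase. Let $M$ be the largest expected regret over both levels and all streams. Stream $0$ gives $\sum_i2^{-i}y_i\le16M$. Stream $j$ gives, by (13),
$$4M\ge2^jS/5-\sum_{i\le j}y_i.$$
Multiplying by $2^{-j}$ and summing over $j$, we obtain $4M\ge NS/5-32M$. Thus $M\ge NS/180$.

**(b)** Take $n=\lfloor T/2\rfloor$ and $\delta_t=0$. Let $r=1/4$ if $\sigma=0$, and $r=T^{-1/4}/4$ otherwise. Then (12) gives $R^1_t\ge-\sqrt t$. During the opening rounds the first level of DA stays at $0$, since $0$ is the unique minimizer of $-w+|w|+cw^2$ for every $c>0$. By (5) and (13), $R^2_T\ge nr/5-3A_0\sqrt T$. □

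## C. Proof of Theorem 3

### C.1. Part (a)

Let $v_t$ be the first-level cost of DA divided by $U$, and put $q_t=g^1_t-v_t$. Admissibility and (5) give, for every interval $I$,
$$\Big|\sum_{t\in I}q_t(u)\Big|\le\Delta:=(A_0+C)\sqrt T/U.$$
Set $H=\lceil T^{2/3}\rceil$ and $K=2T/H+2H+T\Delta^2/H^2+\Delta=O(T^{2/3})$.

We describe a run with weight $\epsilon\in(0,1]$, numbering its rounds from $1$ and dividing them into blocks of length $H$. Let $z_t$ be its predictions, and put
$$x_t=\sum_{s\le t}q_s(z_s),\qquad\tilde q_t(z)=q_t(z_t)+\langle\nabla g^1_t(z_t),z-z_t\rangle\le q_t(z).$$
After round $t$, with $n=\lfloor t/H\rfloor$, the run maximizes
$$\Phi_t(\nu,z,\xi)=\epsilon\sum_{s\le t}\langle\nabla g^2_s(z_s),z_s-z\rangle+\nu\Big(x_t-\xi_n-\sum_{nH<s\le t}\tilde q_s(z)\Big)-H\nu^2-H\|z\|^2-\frac{\|\xi\|^2}H.$$
The variables are $\nu\in[0,1]$, $z\in\mathcal K$ and $\xi\in\mathbb R^{\lfloor T/H\rfloor}$. With $\xi_0=0$, they are subject to
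$$\xi_i\ge\xi_{i-1}+\sum_{s\in\text{block }i}\tilde q_s(z)\qquad(1\le i\le n).$$
The next prediction $z_{t+1}$ is the $z$-component of a maximizer.

The cross terms of $\Phi_t$ are at most
$$|\nu\xi_n|+H|\nu|\,\|z\|\le H\nu^2+\frac H2\|z\|^2+\frac{\|\xi\|^2}{2H}.$$
So its quadratic part is at most $-\frac H2\|z\|^2-\|\xi\|^2/(2H)$. A maximizer exists, and first-order optimality gives
$$\Phi_t\le\max\Phi_t-\frac H2\|z-z_{t+1}\|^2$$
on the feasible set.

The feasible sets decrease with $t$. On the next one we have $\Phi_{t+1}\le\Phi_t+2\|z-z_{t+1}\|$, where the new constraint is used if a block ends. Hence the maximum grows by at most $2/H$ per round, starting from $\max\Phi_0=0$.

Take $z=u$, with $\xi_i=\sum_{s\le iH}q_s(u)$ for $i\le n$ and $\xi_i=0$ otherwise. This point is feasible, and maximizing over $\nu\in\{0,1\}$ gives
$$\epsilon R_I[g^2]+(x_t)_+\le K.$$

Start with $\epsilon=1$, and restart with $\epsilon$ halved whenever $x_t>3K$. The argument following (11) shows that there are $O(\log T)$ runs, and that their total regret for $g^2$ is at most $K$. The regret of a run for $g^1$ is at most $3K+\Delta$ before its last round, which adds at most $1$. □

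### C.2. Part (b)

Let $T$ be large, $m=\lceil T^{1/6}\rceil^2$, $r=m^{-1/2}$ and $n=\lfloor T/(5m)\rfloor=\Theta(T^{2/3})$. Take points $(y,w)\in\mathcal W=[0,1]\times[0,r]^m$, regularizers $\psi^1=7|y|$ and $\psi^2=2\|w\|$, and losses
$$f_t(y,w)=\max\{\alpha_t(w)+3-6y,\ \beta_t(w)\}.$$
Here $\alpha_t$ and $\beta_t$ are linear, of norm at most $1$ and $2$ respectively.

If the first correction is $(y,w)$, then $c^1_t\ge\alpha_t(w)+3+y$ and $c^2_t\ge\beta_t(w)$. Both are equalities when $y=0$ and the second correction is $(1,0)$.

Let $P_0=1,P_1,\dots,P_m$ be a symmetric random walk with steps $\pm r$, stopped at $0$ and $2$. The stream has three parts.

- It begins with $T-2nm-1\ge T/2$ rounds in which $\alpha_t=\beta_t=0$.
- Then come $m$ phases, in which $\beta_t=-P_{(t)}\alpha_t$. Phase $j$ has $n$ rounds with $\alpha_t(w)=w_j$ and $P_{(t)}=P_{j-1}$, followed by $n$ rounds with $\alpha_t(w)=-w_j$ and $P_{(t)}=P_j$.
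- In the last round $\beta_T=0$ and $\alpha_T(w)=r\sum_js_jw_j$, where $s_j=-1$ if $P_j<P_{j-1}$ and $s_j=1$ otherwise.

The first batch correction is $(0,w_*)$, where $w_{*,j}=r$ if $P_j<P_{j-1}$ and $w_{*,j}=0$ otherwise. The second-level batch cost is $\beta_t(w_*)$ in every round.

The first level of DA predicts $0$ throughout, because before round $T$ its average subgradient has $y$-coordinate $-6$ and nonnegative $w$-coordinates. Its regret $R^1_t$ is zero in the first part, and at least $-nr\ge-\sqrt T/5\ge-\sqrt t$ afterwards. Also $R^2_t\ge-\sum_{s\le t}\beta_s(w_*)\ge0$. So every such stream is $1$-admissible.

For any algorithm, with $w^{(t)}$ the $w$-part of its first correction,
$$R^2_T+P_mR^1_T\ge\sum_{t\text{ in the phases}}(P_m-P_{(t)})\big(\alpha_t(w^{(t)})-\alpha_t(w_*)\big).$$
The terms containing $w^{(t)}$ have mean zero, since the walk is a martingale. The others sum to $nr\sum_j(P_{j-1}-P_j)_+$. This has mean $nr^2\,\mathbb EN/2$, where $N$ is the number of moves of the walk.

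Let $\pi$ be the probability that the walk is stopped. Then $r^2\mathbb EN\ge1-\pi$, and also $r^2\mathbb EN=\mathbb E(P_m-1)^2\ge\pi$. Hence $\mathbb E(R^2_T+P_mR^1_T)\ge n/4$. As $P_m\ge0$ has mean $1$, on some stream one of the two expected regrets is at least $n/8$. □

### C.3. Part (c)

Let $\mathcal W=\{w\in\mathbb R^2_+:w_1+w_2\le1\}$, $\psi^1(w)=4|w_1|+|w_2|$ and $\psi^2=\psi^3=2\|\cdot\|_1$. For $i=1,2$, stream $i$ has loss
$$f(w)=4(1-w_1)_++1-w_2$$
in rounds $t<T$, and loss $f(w)-w_i/2$ in round $T$.

Write $\mathbf e_1,\mathbf e_2$ for the unit vectors. The batch cascades are $(\mathbf e_1,0,0)$ and $(\mathbf e_2,\mathbf e_1,0)$. In rounds $t<T$ their level costs are $(5,1,1)$ and $(5,2,0)$.

In those rounds, any cascade $(w,v,v')$ has
$$c^1_t=5,\qquad c^2_t\ge3-2w_1-w_2+v_2,\qquad c^3_t\ge1-w_2-v_2.$$
DA keeps $w=0$ and $v_2=0$. Its regret at each level is therefore nonnegative in every round before $T$, and at least $-1$ in round $T$. So both streams are $1$-admissible.

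Any cascade has $c^2_t+c^3_t\ge4-2(w_1+w_2)\ge2$ for $t<T$. An algorithm's predictions have the same distribution on the two streams. Hence $\mathbb ER^2_T$ on stream $1$ and $\mathbb ER^3_T$ on stream $2$ sum to at least $T-O(1)$. □
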